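\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Control of Distributed Computing Networks with Arbitrary Mixed-Cast Arrivals: Backlog Bounds and a Tight Feed-Forward Delay Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universal Computing Network Control (UCNC) keeps the queues of unicast and multicast service chains sublinear in time when arrivals are i.i.d.\ and strictly inside the capacity region. We give a policy with finite-time guarantees for arbitrary arrivals of divisible traffic. Suppose that, in hindsight, the arrivals can be routed over the $m$ links and processors at load $1-\epsilon$ with bursts of $\sigma$ slots. In a feed-forward network with $h$ layers, the policy delivers all traffic arriving by slot $T\ge\sigma$ with delay
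$O(h+\min\{\sigma/\epsilon,\ \sigma\sqrt{h\ln m/\epsilon},\ \sqrt{\sigma T},\ (\sigma^2Th\ln m)^{1/3}\})$,
without knowing $\sigma$, $\epsilon$ or $T$. For $h\ge6$, $m\ge h^2$, $\sigma\ge12$ and $\epsilon\le1/2$, this is optimal among causal policies up to an absolute constant, in the worst case over such networks. For small $\epsilon$ and large $T$, policies that fix routes on arrival, including UCNC, can be forced to delay $\Omega(\sigma\ln m/\epsilon)$ with six layers. On any topology, the same routing rule gives backlog $O(\sigma/\sqrt\epsilon)$, and $O(\sigma^{2/3}T^{1/3})$ at full load, with explicit network-dependent factors. It is rate stable whenever some clairvoyant policy is, and on the whole capacity region, boundary included.
\end{abstract}

\section{Introduction}

Many services now process data on its way from a source to its users. Video is transcoded, sensor readings are filtered, and network functions run as software on shared servers. The operator of such a \emph{distributed computing network} decides where each function is executed, which links carry the intermediate results, and where packets are copied for multicast. These decisions are hardest when the demand shifts unpredictably and little capacity is spare.

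For {\bf static} demands, placement and routing reduce to flow problems, for which approximation algorithms are available \cite{cao,nsdp}.

For {\bf stochastic} demands, backpressure gives throughput-optimal control of unicast service chains \cite{dcnc}. Zhang, Sinha, Llorca, Tulino and Modiano \cite{ucnc}, building on \cite{umw}, introduced Universal Computing Network Control (UCNC) for any mix of unicast and multicast chains. Their main theorem states that all physical queues are $o(t)$ almost surely, provided that arrivals are i.i.d., have finite second moments, and have rates in the interior of the capacity region. A decentralized multicast policy was later given in \cite{cai}. Most recently, Li et al.\ \cite{dag} extended the approach to service DAGs over wireless links. Their guarantee for the physical queues is again rate stability, for bounded i.i.d.\ arrivals in the interior.

For {\bf adversarial} demands \cite{aqt}, one assumes only that some routing has load $1-\epsilon$ and bursts of size $\sigma$. Queues can then be kept bounded even at $\epsilon=0$ if the routes are given \cite{nto}, or if there is one receiver \cite{abbs}. For many commodities, Andrews et al.\ \cite{afgz} choose routes on arrival that respect the capacities over windows of order $\sigma\ln m/\epsilon^2$, where $m$ is the number of links. Batching gives delay $O(\sigma/\epsilon)$ on unrelated machines, which form a network with one layer \cite{anand}. Without spare capacity, the window-based method of Liang and Modiano \cite{lm1,lm2} gives queues of order $\sqrt{\sigma T}$ over $T$ slots.

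These results leave open how well a multi-hop computing network can be controlled without knowledge of the future. We show that the orders $\sigma/\epsilon$ and $\sqrt{\sigma T}$ can be improved, for backlog on every topology and for delay on feed-forward topologies. Throughout, traffic is divisible, capacities are fixed, and routing is centralized. The contributions are the following.
\begin{itemize}
\item We propose Paced Computing Network Control (PCNC), which needs no information about the arrivals. With $m$ resources in $h$ feed-forward layers, its end-to-end delay is $O(h+\sigma\min\{1/\epsilon,\sqrt{h\ln m/\epsilon}\})$, with a corresponding finite-horizon bound at $\epsilon=0$. The constant is absolute: it does not depend on the services, the scaling factors or the multicast groups.
\item We prove a lower bound for all causal policies that matches in each of $\sigma,\epsilon,T,h,m$, for $h\ge6$, $m\ge h^2$, $12\le\sigma\le T$ and $\epsilon\le1/2$. We also show that the square-root dependence on $\epsilon$ is lost, in the worst case, if routes are fixed on arrival or if the network has cycles.
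\item On every topology we bound the backlog by $O(\sigma/\sqrt\epsilon)$ and by $O(\sigma^{2/3}T^{1/3})$. The factors are explicit, and they are polynomial in the network and catalog sizes when multicast groups are bounded. The throughput guarantee of \cite{ucnc} follows for PCNC, and it extends to the boundary of the capacity region with no independence or second-moment assumption.
\end{itemize}

Several ingredients come from earlier work. The virtual queues and nearest-to-origin scheduling are from \cite{ucnc,umw,nto}, and batching is used in \cite{anand}. Potentials based on $\ell_p$ norms are standard in load balancing \cite{lp}, as are halving constructions for lower bounds \cite{anr}. Minimizing a Lyapunov function in place of its linearization is studied in \cite{ltx}. Rote's pursuit game with an imprecisely located target \cite{rote} has a cube-root law, which suggested ours. The new steps are a routing rule that trades waiting at the source against bursts inside the network, and a lower bound in which multicast carries routing errors from one layer to the next.

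Sections \ref{sc:model} and \ref{sc:space} set up the model. Section \ref{sc:virtual} analyzes routing in a virtual system, and Section \ref{sc:physical} treats the physical network. Section \ref{sc:lower} gives the lower bounds. Extensions and conclusions follow in Sections \ref{sc:ext} and \ref{sc:concl}. The longer proofs are in the Appendix.

\section{System Model}\label{sc:model}
The network and service models are those of \cite{ucnc}.

\subsection{Computing network model}
The network is a directed graph. Links have transmission capacities and nodes have processing capacities. A link or processor with positive capacity is a \emph{resource}. There are $m\ge3$ resources; unused ones may be added to reach three. We measure work in slots, so that every resource performs one unit of work per slot.

\subsection{Service model}
A service is a chain of functions. Each function is available at certain nodes, needs a given amount of computation per unit of input, and scales the size of its input by a given factor. The empty chain represents plain transport.

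\subsection{Traffic model}
There are finitely many commodities. Commodity $c$ has a source $s_c$, a destination set $\DD_c$ and a chain of $M_c$ functions. At the start of slot $t=0,1,\dots$, an arbitrary real amount $A_c(t)\ge0$ of its packets arrives. Traffic is divisible: a packet may be cut into fragments that are routed and served separately, as with the micro packets of \cite{ucnc}. We always count traffic in input packets, before scaling and duplication.

\section{Policy space and feasible arrivals}\label{sc:space}

\subsection{Routes and loads}
A \emph{route} is a nonempty finite set of \emph{operations} with an acyclic parent relation. Each operation uses one resource for a positive time per input packet. Commodity $c$ has a finite nonempty set $\TT_c$ of allowed routes. By default these are all its service chain paths or Steiner trees in the layered graph of \cite{cao,ucnc}. An operation is then one edge of the tree, that is, one transmission or one function execution, and its time includes the flow scaling.

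Let $\ell^R_e$ be the total time that route $R$ requires from resource $e$. The loads with which a vector $P$ of traffic amounts can be routed form the polytope
\[
\LL(P)=\Big\{\sum_c\sum_{R\in\TT_c}f_{c,R}\,\ell^R:\ f\ge0,\ \sum_{R\in\TT_c}f_{c,R}=P_c\Big\}.
\]
Note that $\LL(P)+\LL(P')\subseteq\LL(P+P')$. The capacity region of \cite{ucnc} is
\[
\Lambda=\{\lambda\ge0:\ \ell\le\one\text{ for some }\ell\in\LL(\lambda)\}.
\]

Let $g_{\min}$ be the smallest time of an operation, and let $g_{\max}=\max_{R,e}\ell^R_e$. The \emph{depth} of an operation is the number of operations on the longest parent chain that ends with it. Let $H$ be the largest depth.

\begin{defn}
A network is \emph{feed-forward with $h$ layers} if its resources can be placed in layers $1,\dots,h$ so that, on every allowed route, each operation uses a higher layer than its parents.
\end{defn}

A device--edge--cloud hierarchy whose routes first go up and then go down is an example, provided that consecutive functions on one processor are run as one operation.

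\subsection{Policy space}
An operation is \emph{ready} for a fragment if its parents were completed for that fragment in earlier slots. In each slot, each resource performs at most one unit of ready work. A fragment is \emph{delivered} once all its destinations have received its fully processed output.

A policy may hold traffic anywhere, decide hop by hop, and make detours. We require only that a delivered fragment has undergone all operations of some allowed route. For the default routes this is no restriction \cite[Lemma 1 and Theorem 1]{ucnc}. A policy is \emph{causal} if its actions depend only on the arrivals so far and on private randomness. Otherwise we call it \emph{clairvoyant}.

The \emph{delay} of a fragment is the number of slots from its arrival to its delivery, both included. The \emph{backlog} $b(t)$ is the amount of traffic that arrived by slot $t$ and was not delivered before slot $t$. Both measures include any waiting at the source.

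\subsection{Feasible arrivals}
\begin{defn}
Let $\sigma\ge1$ and $0\le\epsilon<1$. An arrival sequence is \emph{$(\sigma,\epsilon)$-feasible} if there are $\ell^*(t)\in\LL(A(t))$ with
\begin{equation}\label{eq:feas}
\sum_{u=s}^{t}\ell^*_e(u)\le(1-\epsilon)(t-s)+\sigma
\end{equation}
for all resources $e$ and all $s\le t$.
\end{defn}

The routing $\ell^*$ may depend on the future and is unknown to the controller. Any policy that performs well certifies feasibility.

\begin{prop}\label{pr:feas}
Consider any policy, causal or not, on the network with all capacities multiplied by $1-\epsilon$.
\begin{enumerate}
\item If all its delays are at most $\sigma$, the arrivals are $(\sigma,\epsilon)$-feasible.
\item If its backlog is at most $b^*$ up to slot $T$, the arrivals truncated after slot $T$ are $(\max\{1,g_{\max}b^*\},\epsilon)$-feasible.
\end{enumerate}
\end{prop}
\begin{proof}
Give each delivered fragment a route that it completed, and give the other fragments any route. Consider the traffic arriving in slots $s,\dots,t$. In the first case it is served within $t-s+\sigma$ slots. In the second case we may take $t\le T$. All but $b^*$ of this traffic is then served in slots $s,\dots,t-1$.
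\end{proof}

For $a\ge1$ and $T\ge\sigma$, our bounds are expressed through
\begin{equation}\label{eq:psi}
\Psi_a=\min\Big\{\frac\sigma\epsilon,\ \sigma\sqrt{\frac{a\ln m}{\epsilon}},\ \sqrt{\sigma T},\ (\sigma^2Ta\ln m)^{\frac13}\Big\}.
\end{equation}
The first two terms are infinite when $\epsilon=0$. We always have $\Psi_a\ge\sigma$. We also write $\Psi_\infty=\min\{\sigma/\epsilon,\sqrt{\sigma T}\}$.

\section{Dynamic routing in a virtual system}\label{sc:virtual}

Traffic waits at its source until it is \emph{released} on a route. As in \cite{ucnc}, all its operations then enter virtual queues at once. If $\ell(t)$ is the load released in slot $t$, the virtual queues are
\[
X(t)=(X(t-1)-\one)^++\ell(t),\qquad X(-1)=0.
\]
Consequently, for all $s\le t$,
\begin{equation}\label{eq:interval}
\sum_{u=s}^t\ell_e(u)\le X_e(t)+t-s.
\end{equation}

Fix a parameter $a\ge1$ and let $p=2\ln m$. For $x\in\mathbb R^m$ define
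\[
N(x)=\min\{L\ge0:\ \|(x-L\one)^+\|_p\le L/a\}.
\]
Thus $N(x)$ is the time needed to serve the work $x$, apart from an overflow of relative size $1/a$.

\emph{Routing policy $\pi_a$:} The policy acts at epochs $0=t_0<t_1<\cdots$. Let $P_k$ be the traffic that arrived in slots $t_{k-1}+1,\dots,t_k$, with $P_0=A(0)$. Let $V_k=(X(t_k-1)-\one)^+$ be the leftover virtual work. At epoch $t_k$ the policy chooses routes for $P_k$ with load
\begin{equation}\label{eq:rule}
\ell_k\in\arg\min_{\ell\in\LL(P_k)}N(V_k+\ell).
\end{equation}
It then sets
\[
L_k=N(V_k+\ell_k),\quad \tau_k=\max\{1,\lfloor L_k\rfloor\},\quad t_{k+1}=t_k+\tau_k.
\]
In each slot of the \emph{frame} $t_k,\dots,t_{k+1}-1$, it releases a fraction $1/\tau_k$ of the traffic assigned to each route.

\emph{Computation of $\pi_a$:} Problem \eqref{eq:rule} is convex and is solved once per frame. For unicast with the default routes, it is a flow problem in the layered graphs. In general, minimizing a nonnegative linear function over $\LL(P_k)$ is the shortest path or Steiner tree computation of UCNC. We do not remove the hardness of the latter.

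\emph{Interpretation of $\pi_a$:} A policy that finishes each batch before starting the next can lose $\sigma$ slots per frame. A frame of length $L$ recovers only $\epsilon L$ slots, which leads to $L\approx\sigma/\epsilon$. Policy $\pi_a$ carries a small overflow into the next frame and measures it in a smooth norm. We show that the first-order losses then cancel, leaving $O(a\sigma^2\ln m/L)$ per frame. A larger $a$ lengthens the wait at the source and makes the released traffic smoother.

\emph{Performance of $\pi_a$:}
\begin{thm}\label{th:virtual}
Let the arrivals be $(\sigma,\epsilon)$-feasible and let $T\ge\sigma$. Under $\pi_a$, all traffic that arrives by slot $T$ is released within $13\Psi_a$ slots of its arrival. Moreover,
\[
\|X(t)\|_\infty\le 7\Psi_a/a+2
\]
for all $t$ up to the later of $T$ and the last of these releases.
\end{thm}

The proof is in Appendix \ref{ap:virtual}.

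\section{Control of the physical network}\label{sc:physical}

Precedence constraints amplify bursts in the physical network. We set $a$ equal to the amplification factor of the scheduler, which balances the two bounds of Theorem \ref{th:virtual}. We consider three schedulers.

\emph{Oldest first} gives priority to the ready work that was released earliest. For a feed-forward network with $h$ layers we take $a=h$. That such a rule loses only a linear factor on acyclic networks was shown for unit packets in \cite{ar}.

\emph{Extended nearest-to-origin} (ENTO), the scheduler of UCNC, gives priority to the ready work of smallest depth. For an operation on resource $f$, divide the total time of its children on $e$ by its own time. Let $\beta_{fe}$ be the largest such ratio over all routes, or zero if there is none. With $\beta=\max_e\sum_f\beta_{fe}$, we take
\[
a=\Gamma:=1+\beta+\dots+\beta^{H-1}.
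\]

\emph{Class tracking} applies to the default routes. As in \cite{cai}, it groups traffic by commodity, stage, location and remaining destinations. It imitates the service of the virtual queues using any traffic of the right group; Appendix \ref{ap:physical} gives the details. We take
\[
a=K:=\sum_c(M_c+1)2^{|\DD_c|}.
\]
This avoids the exponential dependence of $\Gamma$ on $H$. However, a fragment may revisit a node, whereas the first two schedulers keep the cycle-free routes of UCNC.

\begin{algorithm}[h]
\caption{Paced Computing Network Control (PCNC).}
Initialization: choose a scheduler and its value of $a$.

In each slot $t$:
\begin{enumerate}
\item {\bf Route Selection.} If $t=t_k$, route the batch $P_k$ by \eqref{eq:rule} and compute $\tau_k$.
\item {\bf Paced Release.} Release a fraction $1/\tau_k$ of the current batch.
\item {\bf Virtual Queues Update.} Compute $X(t)$.
\item {\bf Packet Scheduling.} Serve the released traffic with the chosen scheduler.
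\end{enumerate}
\end{algorithm}

The algorithm uses none of $\sigma$, $\epsilon$ and $T$. The following bounds therefore hold for all their valid values at once.

\begin{thm}\label{th:delay}
Let the network be feed-forward with $h$ layers, let the arrivals be $(\sigma,\epsilon)$-feasible, and let $T\ge\sigma$. Under PCNC with oldest-first scheduling, all traffic that arrives by slot $T$ has delay at most
\[
20\Psi_h+3h.
\]
\end{thm}

\begin{thm}\label{th:backlog}
In any network, let the arrivals be $(\sigma,\epsilon)$-feasible and let $T\ge\sigma$. Under PCNC with ENTO ($a=\Gamma$), or with class tracking on the default routes ($a=K$),
\[
b(t)\le\frac{m}{g_{\min}}\,(21\Psi_a+2a)\qquad\text{for all }t\le T.
\]
\end{thm}

Both theorems are proved in Appendix \ref{ap:physical}. Theorem \ref{th:backlog} implies a strong form of throughput optimality.

\begin{cor}\label{co:rate}
In any network, PCNC with ENTO has $b(t)/t\to0$ on every arrival sequence for which at least one of the following holds:
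\begin{enumerate}
\item some policy, possibly clairvoyant, has backlog $o(t)$;
\item the time average of $A(t)$ converges to a point of $\Lambda$.
\end{enumerate}
\end{cor}
\begin{proof}
We claim that the arrivals truncated after slot $T$ are $(\sigma_T,0)$-feasible with $\sigma_T=o(T)$. In the first case this is Proposition \ref{pr:feas}. In the second case, let $\lambda$ be the limit. Split each commodity in the proportions of a routing of $\lambda$ with load at most $\one$, using any route if $\lambda_c=0$. Then \eqref{eq:feas} holds with
\[
\sigma_T=1+2g_{\max}\max_{t\le T}\Big\|\sum_{u\le t}(A(u)-\lambda)\Big\|_1=o(T).
\]
Since PCNC is causal, truncation does not change $b(T)$. Theorem \ref{th:backlog} gives $b(T)=O(\sqrt{\sigma_TT})=o(T)$.
\end{proof}

Every physical queue is at most a constant times $b(t)$. By the law of large numbers, Corollary \ref{co:rate} thus gives the conclusion of \cite[Theorem 3]{ucnc} for all i.i.d.\ arrivals with mean in $\Lambda$. The same holds for stationary ergodic arrivals.

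\section{Limits of causal control}\label{sc:lower}

Call an arrival sequence \emph{$(\sigma,\epsilon)$-servable} if a clairvoyant policy achieves delay at most $\sigma$ with all capacities multiplied by $1-\epsilon$. Servable sequences are feasible by Proposition \ref{pr:feas}. Our lower bounds use only servable sequences, so they measure the cost of not knowing the future. The random arrivals below do not depend on the policy, and the policy may be randomized.

\begin{thm}\label{th:lower}
Let $12\le\sigma\le T$ and $0\le\epsilon\le1/2$.
\begin{enumerate}
\item Let $h\ge6$ and $m\ge h^2$. There are a feed-forward network with at most $h$ layers and $m$ resources, and a random $(\sigma,\epsilon)$-servable arrival sequence ending by slot $T$, on which every causal policy has maximum delay at least $10^{-5}\Psi_h$ with probability at least $1/4$.
\item The same holds with $\Psi_\infty$ in place of $\Psi_h$ on a cyclic network with $22$ resources.
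\end{enumerate}
\end{thm}

A path of $h$ links forces delay $h$. Hence, in the range of part 1, the optimal worst-case delay over feed-forward networks and feasible arrivals is $\Theta(\Psi_h+h)$, and PCNC attains it.

Part 2 shows that Theorem \ref{th:delay} has no analogue for cyclic networks, although the backlog bound of Theorem \ref{th:backlog} holds there. For delay in such networks, plain batching as in \cite{anand} already has the right order in $\epsilon$. Indeed, a batch with load $\ell$ can be pipelined at a constant rate within $\lceil\|\ell\|_\infty\rceil+H$ slots. Minimizing $\|\ell\|_\infty$ gives frames with $\tau_{k+1}\le(1-\epsilon)\tau_k+\sigma+H+1$, and so delay $O((\sigma+H)/\epsilon)$.

The next theorem shows that no sharper analysis of UCNC could yield Theorem \ref{th:delay}. It applies equally to the routing rules of \cite{umw,dag,afgz}.

\begin{thm}\label{th:arrival}
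Let $m\ge36$, $\sigma\ge12$, $0\le\epsilon\le1/64$ and $T\ge3\sigma\ln m$. There are a feed-forward network with six layers and at most $m$ resources, and a random $(\sigma,\epsilon)$-servable arrival sequence ending by slot $T$, with the following property. Every causal policy that fixes the route of each fragment in its arrival slot has expected maximum delay at least
\[
10^{-5}\min\big\{\sigma\ln m/\epsilon,\ \sqrt{\sigma T\ln m}\big\},
\]
whatever scheduler it uses.
\end{thm}

On this network and for large $T$, the ratio of delay to $\sigma$ is $\Omega(\ln m/\epsilon)$ for UCNC and $O(\sqrt{\ln m/\epsilon})$ for PCNC. Both theorems are proved in Appendix \ref{ap:lower}. Their service catalogs depend on the parameters, so they are worst-case statements and do not describe each fixed catalog.

\section{Extensions}\label{sc:ext}

\subsection{Approximate minimization}
Suppose that $L_k$ exceeds the minimum in \eqref{eq:rule} by at most $\zeta_k=1/\max\{1,L_k\}$. In Appendix \ref{ap:virtual}, this adds $\zeta_k\le\sigma$ to the right side of \eqref{eq:A} and $2\zeta_k$ to the right side of \eqref{eq:mid}. Inequalities \eqref{eq:A} and \eqref{eq:C} then hold with $2\sigma$ in place of $\sigma$ on their right sides, and \eqref{eq:B} is unchanged. Theorems \ref{th:virtual}--\ref{th:backlog} follow with $2\Psi_a$ in place of $\Psi_a$.

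\subsection{Anycast and service DAGs}
Theorem \ref{th:virtual} uses only the load vectors of the routes. The analyses of oldest first and ENTO allow an operation to have several parents. These results therefore also cover anycast, and service DAGs whose routes are the valid mappings of \cite{dag}, as long as requests are divisible and capacities are fixed. Wireless interference is not covered.

\section{Conclusion}\label{sc:concl}
Routing in batches against a smooth potential, with paced release, turns throughput optimality into finite-time bounds for arbitrary arrivals. In feed-forward networks, the resulting delay is optimal in the worst case over the range of Theorem \ref{th:lower}. We do not claim that the backlog bound for general topologies is optimal. Its best form, and the treatment of indivisible packets, are left for future work.

\section{Appendix}

\subsection{Analysis of the virtual system}\label{ap:virtual}
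Write $\chi=a\ln m$, and let $\vee$ denote the coordinatewise maximum. We use the following standard inequality \cite[Example 5.11]{beck}. For $p\ge2$, a nonzero vector $r\ge0$ and any $w$,
\begin{equation}\label{eq:lp}
\|r+w\|_p^2\le\|r\|_p^2+2\|r\|_p\ip vw+(p-1)\|w\|_p^2,
\end{equation}
where $v_e=(r_e/\|r\|_p)^{p-1}$. For $p=2\ln m$ we have $m^{2/p}<3$, so the last term is at most $6\ln m\,\|w\|_\infty^2$.

\begin{lem}\label{le:N}
The function $N$ is nondecreasing and convex. For $x\in\mathbb R^m$ and $t\ge0$:
\begin{enumerate}
\item[(a)] $N(x+t\one)\le N(x)+t$;
\item[(b)] $N(x\vee t\one)\le\max\{N(x),t\}$;
\item[(c)] $N(x-t\one)\le(N(x)-t/2)^+$;
\item[(d)] if $L=N(x)\ge\sigma$ and $W\in[0,\sigma]^m$, then
\[
N(x+W)+N(x-W)\le2L+6\chi\sigma^2/L.
\]
\end{enumerate}
\end{lem}
\begin{proof}
For $L\ge0$, we have $N(x)\le L$ if and only if $x\le L\one+r$ for some $r\ge0$ with $\|r\|_p\le L/a$. This gives monotonicity, convexity, (a) and (b).

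Now let $L=N(x)$ and $r=(x-L\one)^+$, so that $x\le L\one+r\le2L\one$. If $t\ge2L$, then $x-t\one\le0$. Otherwise $x-t\one\le(1-\frac t{2L})(L\one+r)$. This proves (c).

For (d), continuity and the minimality of $L>0$ give $\|r\|_p=L/a$. Let $w$ be $W$ or $-W$, and put
\[
\alpha=\frac{\ip vw}{\|v\|_1+1/a},\qquad \delta=\frac{3\chi\sigma^2}{L}.
\]
The number $\alpha$ and the coordinates of $w$ all lie in $[0,\sigma]$, or all lie in $[-\sigma,0]$. Hence $\|w-\alpha\one\|_\infty\le\sigma$ and $L+\alpha\ge0$. Also $\ip v{w-\alpha\one}=\alpha/a$. Apply \eqref{eq:lp} to $w-\alpha\one$ and use $\sqrt{\rho^2+\xi}\le\rho+\xi/(2\rho)$ with $\rho=L/a$. This gives
\begin{align*}
\|(x+w-(L+\alpha)\one)^+\|_p&\le\|r+w-\alpha\one\|_p\\
&\le(L+\alpha)/a+\delta.
\end{align*}
Every nonzero $z\ge0$ satisfies $(z-\delta\one)^+\le(1-\delta/\|z\|_p)^+z$, because $z\le\|z\|_p\one$. So raising the level from $L+\alpha$ to $L+\alpha+\delta$ lowers the norm on the left to at most $(L+\alpha)/a$. Therefore $N(x+w)\le L+\alpha+\delta$. The two choices of $w$ have opposite values of $\alpha$, and adding the two bounds proves (d).
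\end{proof}

Let $\ell^*$ satisfy \eqref{eq:feas}, and define its queue by $W(-1)=0$ and
\[
W(t)=(W(t-1)-(1-\epsilon)\one)^++\ell^*(t).
\]
Unrolling the recursion and applying \eqref{eq:feas} shows that $W(t)\in[0,\sigma]^m$. Write $W_k=W(t_k)$. Our potential is
\[
\Phi_k=\min_{\ell\in\LL(P_k)}N(V_k+\ell-W_k).
\]
The controller cannot evaluate it. The choice $\ell=\ell^*(0)$ shows that $\Phi_0=0$.

\begin{lem}\label{le:drift}
For every $k$,
\begin{align}
L_k&\le\Phi_k+\sigma,\label{eq:A}\\
\Phi_{k+1}&\le\max\{1,L_k\}.\label{eq:B}
\end{align}
If $L_k\ge\sigma$, then also
\begin{equation}\label{eq:C}
\Phi_{k+1}\le\Big(\Phi_k+\min\Big\{\sigma,\frac{6\chi\sigma^2}{L_k}\Big\}-\frac{\epsilon\tau_k}2\Big)^+.
\end{equation}
\end{lem}
\begin{proof}
Let $x=V_k+\ell_k$, and choose $z\in V_k+\LL(P_k)$ with $N(z-W_k)=\Phi_k$. By \eqref{eq:rule} and Lemma \ref{le:N}(a), $L_k\le N(z)\le\Phi_k+\sigma$. This is \eqref{eq:A}.

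The released load is constant during a frame. After the service of its $i$th slot, the virtual queues therefore hold
\begin{equation}\label{eq:linear}
\big(V_k+i(\ell_k/\tau_k-\one)\big)^+.
\end{equation}
In particular, $V_{k+1}=\hat x-\tau_k\one$, where $\hat x=x\vee\tau_k\one$. By Lemma \ref{le:N}(b), $L_k\le N(\hat x)\le\max\{1,L_k\}$.

The vector $\ell'=\sum_{t_k<t\le t_{k+1}}\ell^*(t)$ belongs to $\LL(P_{k+1})$, and $W_{k+1}\ge W_k+\ell'-(1-\epsilon)\tau_k\one$. Using $\ell'$ in the definition of $\Phi_{k+1}$, and then Lemma \ref{le:N}(c), we get
\begin{equation}\label{eq:step}
\begin{split}
\Phi_{k+1}&\le N(\hat x-W_k-\epsilon\tau_k\one)\\
&\le\big(N(\hat x-W_k)-\epsilon\tau_k/2\big)^+.
\end{split}
\end{equation}
Since $W_k\ge0$, this implies \eqref{eq:B}.

Now let $L_k\ge\sigma$, so that $N(\hat x)=L_k$. First, $N(\hat x-W_k)\le L_k\le\Phi_k+\sigma$. Second, $(x+z)/2$ lies in $V_k+\LL(P_k)$. The rule \eqref{eq:rule}, monotonicity and convexity give
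\begin{equation}\label{eq:mid}
2L_k\le2N\Big(\frac{\hat x+z}2\Big)\le N(\hat x+W_k)+\Phi_k.
\end{equation}
Together with Lemma \ref{le:N}(d) at $\hat x$, this yields $N(\hat x-W_k)\le\Phi_k+6\chi\sigma^2/L_k$. Substituting the two bounds into \eqref{eq:step} proves \eqref{eq:C}.
\end{proof}

\emph{Proof of Theorem \ref{th:virtual}:}
For a threshold $B\ge\sigma$, let
\[
d_B=\Big(\min\Big\{\frac{2\sigma}B,\frac{12\chi\sigma^2}{B^2}\Big\}-\frac\epsilon2\Big)^+.
\]
If $L_k\le B$, then $\Phi_{k+1}\le B$ by \eqref{eq:B}. If $L_k>B$, then $\tau_k\ge L_k/2$, and \eqref{eq:C} gives $\Phi_{k+1}\le\Phi_k+d_B\tau_k$. By induction, $\Phi_k\le B+d_Bt_k$.

For $\epsilon>0$, both $B=4\sigma/\epsilon$ and $B=5\sigma\sqrt{\chi/\epsilon}$ give $d_B=0$. The choice $B=\sqrt{\sigma T}$ gives $B+d_BT\le3\sqrt{\sigma T}$. The choice $B=2(\chi\sigma^2T)^{1/3}$ gives $B+d_BT\le5(\chi\sigma^2T)^{1/3}$. Hence $\Phi_k\le5\Psi_a$ and $L_k\le6\Psi_a$ whenever $t_k\le T$.

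Let $k^*$ be the first index with $t_{k^*}\ge T$. By \eqref{eq:A} and \eqref{eq:B}, $L_{k^*}\le7\Psi_a$. Traffic that arrives by slot $T$ belongs to a batch $k\le k^*$. It waits for at most the rest of frame $k-1$ and the whole of frame $k$, which is at most $13\Psi_a$ slots.

Finally, $V_k+\ell_k\le(1+1/a)L_k\one$ and $\tau_k>L_k-1$, so $\|V_{k+1}\|_\infty\le L_k/a+1$. Each coordinate of \eqref{eq:linear} is monotone in $i$, and so is at most that of $V_k\vee V_{k+1}$. A queue before service exceeds its value after service by at most one. Thus $\|X(t)\|_\infty\le7\Psi_a/a+2$ through the end of frame $k^*$.\hfill$\square$

\subsection{Analysis of the physical queues}\label{ap:physical}

\emph{Proof of Theorem \ref{th:delay}:}
Let $B=\lceil7\Psi_h/h+2\rceil$. We claim that, for every slot $t$ in the range of Theorem \ref{th:virtual}, all layer-$j$ work released by slot $t$ is finished by the end of slot $t+jB-1$.

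We use induction on $j$. Fix $t$ and a resource $e$ in layer $j$. Work for $e$ that is released in a slot $s\le t$ is ready in slot $s+(j-1)B$. This is clear for $j=1$, and it follows from the induction hypothesis otherwise.

Call the work released by slot $t$ \emph{old}; it has priority over all other work. Suppose that some old work for $e$ remains after slot $t+jB-1$. Let $u\le t+jB-1$ be the last slot in which $e$ did less than one unit of old work, with $u=-1$ if there is none. Put $s=u-(j-1)B$.

All old work for $e$ released by slot $s$ was ready in slot $u$, and so was finished by the end of that slot. Hence $s<t$. In slots $u+1,\dots,t+jB-1$, resource $e$ then performed $B+t-s-1$ units of the work released in slots $s+1,\dots,t$. By \eqref{eq:interval} there is no more such work, which is a contradiction.

The delay is therefore at most $13\Psi_h+hB\le20\Psi_h+3h$.\hfill$\square$

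\smallskip
\emph{Proof of Theorem \ref{th:backlog}:}
Traffic that is still unreleased in a slot $t\le T$ arrived at most $13\Psi_a$ slots earlier. By \eqref{eq:feas}, its load under $\ell^*$ is at most $14\Psi_a$ on each resource. Its amount is thus at most $14m\Psi_a/g_{\min}$. Let $B=7\Psi_a/a+2$. It remains to bound the released but undelivered traffic by $maB/g_{\min}$.

\emph{ENTO:} We adapt the induction on hop counts of \cite{nto,umw,ucnc}. Let $U_e^j(t)$ be the work for $e$ of depth at most $j$ that is released by slot $t$ and unfinished at the start of that slot, whether ready or not. Let $U^j$ be its maximum over $e$ and $t\le T$, with $U^0=0$.

Fix $e$, $j$ and $t$. Let $s<t$ be the last slot in which $e$ did less than one unit of work of depth at most $j$, with $s=-1$ if there is none. Any such work left over after slot $s$ was not ready in slot $s$. For each fragment concerned, a parent operation of depth at most $j-1$ was then unfinished. The leftover is therefore at most
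\[
\sum_f\beta_{fe}U_f^{j-1}(s)\le\beta U^{j-1}.
\]
By \eqref{eq:interval}, at most $B+t-s-1$ further units are released by slot $t$. Exactly $t-s-1$ units are performed in slots $s+1,\dots,t-1$. Hence $U^j\le\beta U^{j-1}+B$, and so $U^H\le\Gamma B$. Every released but undelivered fragment has an unfinished operation, which gives the bound $m\Gamma B/g_{\min}$.

\emph{Class tracking:} The class $(c,i,u,D)$, with $\emptyset\ne D\subseteq\DD_c$, holds the traffic of commodity $c$ that has passed $i$ functions, is at node $u$, and is responsible for the destinations in $D$. Prune each tree so that its leaves are destinations, and label each edge by the destinations below it. Each operation then moves traffic from one class to another.

A tree also prescribes three kinds of \emph{free moves}, which use no resource:
\begin{itemize}
\item injection into $(c,0,s_c,\DD_c)$;
\item duplication, which replaces traffic with set $D$ by copies whose sets form a proper partition of $D$;
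\item removal from a class $(c,M_c,d,\{d\})$.
\end{itemize}
Along one tree, every class is entered as often as it is left.

Let each virtual queue serve its operations in order of release. In slot $t$, the scheduler first attempts the free moves of the trees released in that slot: injections, then duplications by decreasing $|D|$, then removals. It next attempts the operations that the virtual queues serve in slot $t$. Each move may use any traffic of its class. If a class holds less than is requested from it, it supplies all that it holds. This schedule respects the capacities.

For the analysis we add fictitious safety stocks, a standard device \cite{mag}. Let $I_z(t)$ and $O_z(t)$ be the amounts, in input packets, of the operations entering and leaving class $z$ that are in the virtual queues $X(t)$. Consider a padded system in which class $z$ starts with the stock $S_z=\max_{t\le T}I_z(t)$. If all moves are executed in full, then after the free moves of slot $t$ the class holds
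\[
S_z-I_z(t)+O_z(t)\ge O_z(t).
\]
The free inflows of a class precede its free outflows, and the operations of slot $t$ request at most $O_z(t)$. So the padded system can indeed execute every move in full.

By induction over the moves, each real class holds at most as much as its padded version. Indeed, real inflows are no larger, and a real outflow is smaller only if it empties the class. Since $\sum_zI_z(t)=\sum_zO_z(t)$, the real classes hold at most $\sum_zS_z$ in total.

For a class at node $u$, we have $S_z\le m_uB/g_{\min}$, where $m_u$ is the number of resources whose output appears at $u$. Each node has at most $K$ classes, and $\sum_um_u\le m$. Hence $\sum_zS_z\le mKB/g_{\min}$. Every released but undelivered fragment has a copy in some class, which completes the proof.\hfill$\square$

\subsection{Proofs of the lower bounds}\label{ap:lower}

\subsubsection{The network}
Let $h_0,d,q$ be positive integers and let $\eta=1/(4q)$. There are hubs $o_1,\dots,o_{h_0+1}$. \emph{Level} $j\le h_0$ contains $2^d$ unit-capacity links, called \emph{bottlenecks} and labeled by $\{0,1\}^d$. Bottleneck $e$ runs from its own node $e^-$ to its own node $e^+$. We add the links $(o_j,e^-)$ and $(e^+,o_{j+1})$, and processors at $o_j$, $e^-$ and $e^+$. These additional resources have capacities so large that they never hold back the clairvoyant schedule below. The network is feed-forward with $6h_0$ layers and has $h_0(5\cdot2^d+1)$ resources.

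Level $j$ has three kinds of commodities.
\begin{itemize}
\item The \emph{local} commodity of $e$ is plain transport from $e^-$ to $e^+$.
\item The \emph{transfer} commodity of $e$ is plain multicast from $e^-$ to the heads of all bottlenecks of the next level, if there is one. Its packets must cross $e$ first, and then each of those bottlenecks.
\item For bottlenecks $e\ne f$ and $u\in\{\eta,2\eta,\dots,1-\eta\}$, the \emph{flexible} commodity $(e,f,u)$ goes from $o_j$ to $o_{j+1}$ through two functions. The first is available only at $o_j$ and changes the packet size to $1-u$. The second is available only at $e^+$ and $f^-$ and changes the size to $u$. A packet thus needs either $1-u$ units of work from $e$, or $u$ units from $f$.
\end{itemize}
Local and transfer traffic is called \emph{rigid}.

The \emph{cyclic} version has $h_0=2$, $d=1$ and $o_3=o_1$, and hence $22$ resources. Each of its two levels is the next level of the other, so they can be used alternately any number of times. The requirements listed above remain necessary, because $e$ is the only link leaving $e^-$ and the only link entering $e^+$. Detours can only add work.

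\subsubsection{The arrivals}
Let $z=\lfloor\sigma/4\rfloor$, so that $z\ge3$ and $z\ge\sigma/6$. Fix integers $D\ge2z$ and $S\ge1$, with $S\le h_0d$ in the feed-forward case.

The process runs through $S$ \emph{stages}, with $d$ stages per level. Stage $i$ of a level has a variable $u_i$ that starts at $1/2$. The stage ends when $u_i$ reaches $0$ or $1$. Bottleneck $e$ of the current level has the \emph{price}
\[
y_e=\prod_{i:e_i=1}u_i\prod_{i:e_i=0}(1-u_i).
\]
The prices sum to one.

A stage consists of \emph{rounds}. Let $i$ be the current stage and let $u=u_i$. Pair the bottlenecks $(e,f)$ of the current level whose labels differ only in bit $i$, with $e_i=1$. A round has the following parts.
\begin{enumerate}
\item[(i)] For $D$ slots, local traffic arrives at rate $1-\epsilon$ for every bottleneck of the level. In the first of these slots, $z$ packets of $(e,f,u)$ also arrive for every pair.
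\item[(ii)] A fair coin changes $u_i$ to $u+\eta$ or $u-\eta$. Let $\ell^*$ be the bottleneck load obtained by sending all flexible packets over $f$ in the first case, and over $e$ in the second. For $D$ slots, local traffic arrives with the rate vector $(1-\epsilon)\one-\ell^*/D$. This is nonnegative, since $\ell^*\le z\one$ and $\epsilon\le1/2$.
\item[(iii)] This part occurs only if stage $d$ of the level has just ended and further stages remain. One bottleneck $e^\star$ then has price one. The part lasts $D$ slots. In its first $D-3$ slots, transfer traffic of $e^\star$ arrives at rate $1-\epsilon$, and nothing else arrives. The next level then becomes current, with fresh variables.
\end{enumerate}
The arrivals stop after $n=2Sq^2$ rounds, or earlier if all $S$ stages have ended.

The sum of $(u-1/2)^2$ over the variables $u$ of all stages grows by $\eta^2$ in expectation in each round played. It equals $S/4$ once all stages have ended. By Markov's inequality, this happens within $n$ rounds with probability at most $4n\eta^2/S=1/2$. So each of the $n$ rounds is played with probability at least $1/2$.

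Let $y$ and $y'$ be the prices before and after the coin. Let $\ell$ be the bottleneck load of any split of the flexible packets between their two options, chosen before the coin. Both options have the same price under $y$, so
\[
\E\ip{y'}\ell=\ip y\ell=zu(1-u).
\]
On the other hand, $\ip{y'}{\ell^*}$ equals $zu(1-u-\eta)$ or $z(1-u)(u-\eta)$, each with probability $1/2$. Therefore, given the history before the coin,
\begin{equation}\label{eq:gain}
\E y'=y,\qquad\E\ip{y'}{\ell-\ell^*}=z\eta/2.
\end{equation}

\subsubsection{The clairvoyant schedule}
Route the flexible packets according to $\ell^*$. At each bottleneck, consider a fictitious first-in-first-out queue with service rate $1-\epsilon$. Each packet enters the queue of its first bottleneck in its arrival slot. At most $z$ units remain in such a queue after any slot, and it is empty after part (ii) and after every slot of part (iii). So work is served at most $2z$ slots after its arrival, and transfer work is served at once.

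Let the real bottleneck copy this service three slots later. This leaves time for the at most three preceding operations. Local and flexible packets need at most two operations after the bottleneck, so their delay is at most $2z+6\le\sigma$.

A transfer packet that arrives in slot $t$ crosses $e^\star$ in slot $t+3$, and crosses the bottlenecks of the next level in slot $t+6$. Because part (iii) ends with three empty slots, these crossings finish before the service of the next round begins. Thus every realization is $(\sigma,\epsilon)$-servable.

\subsubsection{Proof of Theorem \ref{th:lower}}
For part 1, take $h_0=\lfloor h/6\rfloor\ge h/12$ and $d=\lfloor\log_2(m/h)\rfloor$. The network has at most $6h_02^d\le m$ resources. Since $m/h\ge\sqrt m\ge6$, we have $d\ge(\ln m)/3$. Put $\chi=h\ln m$ and $S_{\max}=h_0d\ge\chi/36$. For part 2, take the cyclic network and put $h=\chi=S_{\max}=\infty$.

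\emph{Parameters.} Let $\psi=\Psi_h/\sigma$ and $\nu=\min\{\psi,\chi\}$. By \eqref{eq:psi},
\[
\epsilon\le\nu/\psi^2,\qquad T\ge\sigma\psi^3/\nu.
\]
If $\psi<10^4$, a single burst of $z$ local packets is servable and forces delay $z\ge10^{-5}\Psi_h$. Otherwise set
\begin{gather*}
r=\lfloor\psi/5000\rfloor\ge2,\qquad D=rz,\\
S=\min\{r,S_{\max}\},\qquad q=\lceil96r/S\rceil.
\end{gather*}
Then $r/S\le\psi/\nu$ and $q\le97r/S$. It follows that $48qr\epsilon\le48\cdot97/5000<1$, which gives
\begin{equation}\label{eq:slack}
3\epsilon D\le z\eta/4.
\end{equation}
The arrivals last at most $3Dn\le6\cdot97^2zr^2(r/S)\le\sigma\psi^3/\nu\le T$ slots. Also $3S\le D$ and $D\ge10^{-5}\Psi_h$.

\emph{Potential.} Say that the policy has \emph{failed} once some traffic has spent $D$ slots in the system without being delivered. It suffices to show that failure has probability at least $1/4$.

At the end of a round, let $Q_e$ be the amount of arrived rigid traffic that still has to cross bottleneck $e$ of the current level. Let $J\le S$ be the number of parts (iii) so far. If there has been no failure, all this traffic arrived in the last $D$ slots, so $Q\le D\one$. Define
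\[
\Theta=\begin{cases}\ip yQ+3J&\text{if the policy has not failed,}\\ 3D&\text{if it has failed.}\end{cases}
\]
Keep $\Theta$ constant after the last round played. Initially $\Theta=0$, and always $\Theta\le3D$.

Consider a round that begins without failure, with values $y,Q,J$. Let $\ell$ be the bottleneck load of the options used by the flexible traffic delivered in part (i), with any undelivered flexible traffic counted on its first option. By causality, $\ell$ is determined before the coin. We claim that the potential after the round satisfies
\begin{equation}\label{eq:theta}
\Theta'\ge\ip{y'}{Q+\ell-\ell^*}+3J-3\epsilon D.
\end{equation}

If the policy fails during the round, the right side is at most $D+z+D\le3D$, so the claim holds. Otherwise all flexible packets are delivered in part (i). During parts (i) and (ii), bottleneck $e$ can then give at most $2D-\ell_e$ units to rigid traffic, while $2D(1-\epsilon)-\ell^*_e$ units arrive. After part (ii), the unfinished rigid work is thus
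\begin{equation}\label{eq:Q}
Q'\ge Q+\ell-\ell^*-2\epsilon D\one.
\end{equation}
This proves \eqref{eq:theta} if there is no part (iii).

Suppose that there is one, so that $\ip{y'}{Q'}=Q'_{e^\star}$. Since the policy does not fail, all earlier traffic is delivered by the end of this part. Hence $e^\star$ serves at most $D-Q'_{e^\star}$ units of the new transfer traffic. The amount that has not crossed $e^\star$ is at least
\[
(1-\epsilon)(D-3)-(D-Q'_{e^\star})\ge Q'_{e^\star}-\epsilon D-3.
\]
This traffic has crossed no bottleneck of the next level, and it must cross all of them. So every coordinate of the new vector $Q$ is at least this large. Since $J$ increases by one, \eqref{eq:theta} follows.

\emph{Conclusion.} By \eqref{eq:gain}, \eqref{eq:slack} and \eqref{eq:theta}, each round begun without failure increases $\Theta$ by at least $z\eta/4$ in conditional expectation. Otherwise $\Theta$ does not change. Suppose that failure has probability less than $1/4$. Each of the $n$ rounds is then played and begun without failure with probability more than $1/4$. The final potential satisfies
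\[
\E\Theta>\frac{nz\eta}{16}=\frac{zSq}{32}\ge3rz=3D,
\]
which contradicts $\Theta\le3D$.\hfill$\square$

\subsubsection{Proof of Theorem \ref{th:arrival}}
Take $h_0=1$, $S=d=\lfloor\log_2(m/6)\rfloor$, $D=2z$ and
\[
q=\Big\lfloor\min\Big\{\frac1{64\epsilon},\sqrt{\frac T{3\sigma\ln m}}\Big\}\Big\rfloor\ge1.
\]
Here $(\ln m)/3\le d\le\frac32\ln m$. Part (iii) never occurs, and the arrivals last at most $2Dn=8zdq^2\le T$ slots.

Now let $Q_e$ be all the unfinished work that has been assigned to bottleneck $e$. The load $\ell$ of the flexible packets is fixed when they arrive, and hence before the coin. Counting assigned work and available service shows that \eqref{eq:Q} holds in every round, for any scheduler. By \eqref{eq:gain}, each round played increases $\ip yQ$ in expectation by at least $z\eta/2-4\epsilon z\ge z\eta/4$. After the last round,
\[
\E\|Q\|_\infty\ge\frac n2\cdot\frac{z\eta}4=\frac{zdq}{16}\ge\frac{\sigma q\ln m}{288}.
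\]
The maximum delay is at least $\|Q\|_\infty$. Since
\[
q\ge\frac1{128}\min\Big\{\frac1\epsilon,\sqrt{\frac T{\sigma\ln m}}\Big\},
\]
the theorem follows.\hfill$\square$

\end{document}
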